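# Charge pump phase-locked loop beyond the overload limit: exact boundary of global stability and hidden chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order charge pump phase-locked loop (CP-PLL) is normally kept below its overload limit, above which the pump pulses stop the oscillator even arbitrarily close to lock. Here the loop is studied at and above this limit, in the ideal model with a constant reference frequency and an oscillator frequency clipped at zero. A necessary and sufficient condition for locking from every initial state is obtained in closed form. For damping $1/\sqrt2$ it holds for all reference periods from the overload limit up to about 3.2 times that limit. The region of local exponential stability is also found. For a one-parameter family of overloaded loops the convergence is doubly exponential. For an open set of parameters the stable locked state coexists with a hidden chaotic attractor.

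## I. Introduction

A CP-PLL synchronizes a voltage controlled oscillator (VCO) with a reference signal by sending current pulses from a phase-frequency detector (PFD) into a loop filter. Each pulse makes the VCO frequency jump. If the jump exceeds the reference frequency, a negative pulse near lock stops the VCO. This *overload limit* has accompanied the linear stability limit in CP-PLL design since the work of F. Gardner [1].

A nonlinear discrete model of the second-order loop was proposed by M. van Paemel [2]. P. Curran, C. Bi, and O. Feely [3] studied a two-parameter form of the model without overload, and large-signal oscillations were examined in [4]. N. Kuznetsov et al. [5] corrected the model of [2] and described all the cases of overload, which makes the motion well defined for all parameters and initial states.

In the notation of [5] the overload limit is $\alpha=1$. The closest stability analysis is [6]. For $\alpha<1$ it gives the local stability bound $\beta<2$, and it bounds the pull-in range from above by period-3 cycles with $\beta>3/2$. A circuit simulation in [6] shows overload in a synchronized loop, but the hold-in and pull-in ranges are cut off there at $\alpha=1$ by definition.

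The overload model of [5] raises a question that seems not to have been studied: *does a loop that is overloaded arbitrarily close to lock still acquire lock?* We answer it for all $\alpha\ge1$. Theorem 1 gives the exact condition for locking from every initial state, with cycle slipping allowed. Theorem 2 gives the exact condition for local exponential stability. Theorem 3 finds chaos for some parameters between the two boundaries.

The mechanism is that a stopped VCO waits for the reference edge, so overload erases the phase error. All results concern the ideal model, in which a stopped VCO keeps its phase and the capacitor voltage is unrestricted.

## II. A model of the overloaded CP-PLL in the signal space

Let $T_{\rm ref}$ be the constant reference period, $I_p$ the pump current, $R+1/(Cs)$ the filter impedance, $K_{\rm vco}$ the VCO gain, and $v_c$ the capacitor voltage. Put

$$\alpha=K_{\rm vco}I_pRT_{\rm ref},\qquad \gamma=2\beta=\frac{K_{\rm vco}I_pT_{\rm ref}^2}{C},\qquad w=T_{\rm ref}(\omega^{\rm free}_{\rm vco}+K_{\rm vco}v_c). \tag{1}$$

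We call $w$ the *level* and write $z_+=\max\{z,0\}$. With time measured in reference periods, the overload model of [5] is

$$\dot w=\gamma\, i(t),\qquad \dot\theta_{\rm vco}=\big(w+\alpha\, i(t)\big)_+,\qquad \dot\theta_{\rm ref}=1. \tag{2}$$

A signal has an edge when its phase reaches the next integer. A reference edge raises the PFD state $i\in\{-1,0,1\}$ by one, and a VCO edge lowers it by one, whenever this is possible. Simultaneous edges set $i=0$.

**Throughout the paper $\alpha\ge1$ and $\gamma>0$.**

## III. Derivation of the discrete time model

At the end of a pulse the state is $(r,s,w)$, where $r,s\in[0,1)$ are the fractional parts of $\theta_{\rm ref}$ and $\theta_{\rm vco}$, and $rs=0$. The phase gained by the VCO during a positive or negative pulse between levels $y\le v$ is

$$S_\pm(y,v)=\frac1\gamma\int_y^v(z\pm\alpha)_+\,dz .$$

The next state $(r',s',w')$ depends on which edge comes first.

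**Case 1 (up pulse):** $s+(1-r)w_+\le1$. The pulse starts at the reference edge and lasts until the VCO completes its cycle. Its width $p\ge0$ is determined by

$$s+(1-r)w_++S_+(w,w')=1,\qquad w'=w+\gamma p,\quad r'=p\bmod1,\quad s'=0. \tag{3}$$

Simultaneous edges count as an up pulse of zero width.

**Case 2 (down pulse):** $s+(1-r)w_+>1$. The pulse starts at the VCO edge and ends at the reference edge. Its width $d$ lies in $(0,1)$, and

$$d=1-r-\frac{1-s}{w},\qquad w'=w-\gamma d,\quad r'=0,\quad s'=S_-(w',w)\bmod1. \tag{4}$$

Equations (3)–(4) combine the regular and overload cases of [5]. They show the *reset property*: a down pulse starting at a level $w\le\alpha$ leaves $r'=s'=0$.

The only stationary point is the locked state $(0,0,1)$. Pulse widths equal $|w'-w|/\gamma$, so a trajectory tends to the locked state if and only if its levels tend to $1$.

## IV. Global stability

**Theorem 1.** *Let $\alpha\ge1$. Every trajectory of (3)–(4) tends to the locked state if and only if*

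$$\begin{cases}\alpha\ge\gamma-2, & \text{when }\gamma\le4,\\[2pt] \alpha>\frac32\gamma-2\sqrt\gamma, & \text{when }4<\gamma\le\frac{25}4,\\[2pt] \alpha>\frac14\gamma+\frac34\sqrt{\gamma(\gamma-4)}, & \text{when }\gamma>\frac{25}4 .\end{cases} \tag{5}$$

*If (5) fails, the model has a period-3 cycle.*

We first show that (5) is equivalent to

$$G(p):=\alpha+\frac2{1-p}-\gamma\Big(1+\frac p2\Big)>0\quad\text{for all }p\in(0,1)\text{ with }\gamma p(1-p)\le1. \tag{6}$$

The function $G$ is strictly convex. For $\gamma\le4$ it is strictly increasing, so (6) means $G(0)\ge0$. For $\gamma>4$ its minimum is $\alpha-\frac32\gamma+2\sqrt\gamma$, attained at $p=1-2/\sqrt\gamma$. This point satisfies the constraint exactly when $\gamma\le25/4$.

For larger $\gamma$ the minimum point lies between the roots $p_\pm=\frac12(1\pm\sqrt{1-4/\gamma})$ of $\gamma p(1-p)=1$. Since $G(p_\pm)=\alpha-\gamma(1-\frac32p_\pm)$, condition (6) becomes $G(p_-)>0$, which is the last line of (5).

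Letting $p\to0$ shows that (6) implies

$$\gamma\le2+\alpha. \tag{7}$$

### A. Period-3 cycles

For $v>1$ put $p=1-1/v$ and $g(v)=v-\gamma p$. Then $g(v)\ge0$ is equivalent to $\gamma p(1-p)\le1$, and direct integration gives

$$g(v)+S_+(g(v),v)=1+pG(p)\qquad\text{if }g(v)\ge0. \tag{8}$$

We look for a cycle with the pattern down, up, zero, which was found in [6] for $\alpha<1$. From $(0,0,v)$ a down pulse of width $p$ leads to the level $g=g(v)$. Suppose that

$$\Psi(v):=S_-(g,v)+g_++S_+(g,v)=1 .$$

Then an up pulse leads to $(p,0,v)$, and a zero pulse returns the loop to $(0,0,v)$. The function $\Psi$ is continuous and tends to infinity with $v$. So a cycle exists if $\Psi(v)\le1$ for some $v>1$.

Let (6) fail. If $\gamma>2+\alpha$, then $S_-(g,v)\le(v-1)^2/(2\gamma)$ gives $\Psi=1+(2+\alpha-\gamma)p+O(p^2)<1$ for small $p$.

If $\gamma\le2+\alpha$, take a $p$ that violates (6). From $0\ge G(p)\ge p\big(\frac2{1-p}-\frac\gamma2\big)$ we get $\gamma(1-p)\ge4$. Hence $p\le1/4$ and $\alpha\ge\gamma-2>2$. Thus $v\le4/3<\alpha$, so $S_-(g,v)=0$ and $\Psi(v)\le1$ by (8). This proves the necessity of (5).

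### B. Up runs

A *run* is a maximal sequence of consecutive pulses of the same kind. An up run is *complete* if down pulses precede and follow it.

Consider a complete up run with levels $w_0\le\dots\le w_n$ and widths $p_1,\dots,p_n$. Put $p_0=0$ and $u_k=w_k-1$. By the conditions of Cases 1 and 2, its *undershoot* $x=-u_0$ is non-negative and its *overshoot* $U=u_n$ is positive. For $B_k=S_+(w_{k-1},w_k)$, equation (3) gives

$$p_k\Big(\alpha+\frac{w_{k-1}+w_k}2\Big)\le B_k\le1-(1-r_{k-1})(w_{k-1})_+,\qquad r_{k-1}\le\min\{p_{k-1},1\}. \tag{9}$$

In particular $B_k\le1$, and $p_{k-1}\ge1-1/w_{k-1}$ whenever $w_{k-1}>1$.

The first lemma says that a run can climb to the level $v$ only if it starts below $g(v)$, with a margin.

**Lemma 1.** *Let (6) hold and let $v>1$. There is no sequence of complete up runs with $\liminf w_0\ge g(v)$ and $\liminf w_n\ge v$.*

*Proof.* Write $g=g(v)$ and

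$$f(y)=\Big(1-\frac{y-g}\gamma\Big)y_++S_+(y,v),\qquad g\le y\le v .$$

We claim that $f>1$ on $[g,v)$. We have $f(v)=1$. Also $f$ is concave on $[g_+,v]$ and non-increasing for $y\le0$. So it suffices to check that $f(g_+)>1$.

For $g\ge0$ this follows from (6) and (8). For $g<0$ choose $\tilde v\in(1,v)$ with $g(\tilde v)=0$. Then $f(0)=S_+(0,v)>S_+(0,\tilde v)>1$, again by (6) and (8). This proves the claim.

Suppose that the sequence exists. In its $j$th run put $v_j=\min\{v,w_n\}$, choose $k$ with $w_{k-1}<v_j\le w_k$, and put $y_j=w_{k-1}$. Since $\gamma p_{k-1}\le y_j-w_0$, (9) gives

$$\Big(1-\frac{y_j-w_0}\gamma\Big)(y_j)_++S_+(y_j,v_j)\le1 .$$

Every limit point $y$ of $y_j$ therefore lies in $[g,v]$ and satisfies $f(y)\le1$. Hence $y_j\to v$.

For large $j$ we then have $y_j>1$, so $k\ge2$ and $p_{k-1}\ge1-1/y_j$. Thus $w_{k-2}\le g(y_j)\to g<v$. But the same argument, applied to the pulse $k-1$ with $y_j$ in place of $v_j$, gives $w_{k-2}\to v$. This is a contradiction. ∎

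**Lemma 2.** *Under (7), every complete up run has $U\le3/2$ and $U\le x$.*

*Proof.* Write $w=w_{n-1}$, $u=w-1$, $W=w_n$, $p=p_{n-1}$, and $\delta=p_n$, so that $U=u+\gamma\delta$. If $n\ge2$ and $0\le t\le\min\{p,1\}$, the last $t$ units of time of the pulse $n-1$ give

$$1\ge t\,(w+\alpha-\gamma t/2)\ge t\,(w+1-3t/2). \tag{10}$$

If $w\le3/2$, then $W\le5/2$, because $S_+(3/2,5/2)=(2+\alpha)/\gamma\ge1$.

Let $w>3/2$. Taking $t=2/3$ in (10) shows that $p<2/3$. Also $w<2$, since otherwise $p\ge1/2$ and $t=1/2$ contradicts (10). Now (9) gives $B_n<1/2<S_+(2,5/2)$, so $W<5/2$.

Thus $w<2$ and $U\le3/2$ in all cases. To prove $U\le x$ we may therefore assume $x<3/2$.

**Case A:** $\gamma<2$, $x<1$. All levels are positive. Consider $E_k=u_k^2+\gamma w_kp_k^2$, a nonlinear relative of the Lyapunov functions used for local analysis in [3], [6]. By (9),

$$u_{k-1}\le p_{k-1}w_{k-1}-p_k(\alpha+w_{k-1}+\gamma p_k/2).$$

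Substituting this into $u_k^2-u_{k-1}^2=\gamma p_k(2u_{k-1}+\gamma p_k)$, we get

$$E_k-E_{k-1}\le-\gamma w_{k-1}(p_k-p_{k-1})^2-\gamma(2\alpha-\gamma)p_k^2\le0 .$$

Hence $U^2\le E_n\le E_0=x^2$.

**Case B:** $\gamma<2$, $x\ge1$. If $w\le1$, then $S_+(1,2)>1$ gives $U<1$. If $w>1$, then (9) gives $\gamma\delta\le B_n\le r_{n-1}w-u$. So $U\le r_{n-1}w\le1$, by the first inequality in (10) with $t=r_{n-1}$.

**Case C:** $\gamma\ge2$, $w\le1$. If $w<0$, then $x>1$, while $S_+(0,2)>1$ gives $U<1$. If $0\le w\le1$, then $x\ge\gamma p-u$, and (9) yields

$$x-U\ge\gamma p-2u-\gamma\delta\ge(\gamma-2w)p+(2\alpha+w+W-\gamma)\delta\ge0 .$$

**Case D:** $\gamma\ge2$, $1<w<2$. Here $n\ge2$. All levels exceed $-1/2$, so (9) gives $p(1/2+p)\le1$ and hence $p<1$. Next, $2\delta\le B_n\le pw-u\le p$. Therefore

$$U\le pw+\delta(\gamma-\alpha-w)\le pw+\frac p2(2-w)\le B_{n-1}-\frac{p\,w_{n-2}}2 .$$

If $w_{n-2}<0$, the last expression is at most $1-w_{n-2}\le x$. If $w_{n-2}\ge0$, then (9) and $w_{n-2}<\gamma$ give $B_{n-1}\le1-w_{n-2}+\gamma p_{n-2}\le x$. ∎

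### C. Down runs

Put $h(u)=u\big(\frac\gamma{1+u}-1\big)$, so that $h(u)=1-g(1+u)$ for $u>0$. At levels above $\alpha$ the reset is incomplete, and the next lemma controls the phase that remains.

**Lemma 3.** *Under (7) there is a continuous function $N$ on $[0,3/2]$ with $N(0)=0$ and the following properties.*

*(a) If a complete up run has overshoot $U$, the next up run has undershoot $x'\le N(U)$.*

*(b) If $N(U)\ge U>0$, then $N(U)\le h(u)$ for some $u\in(0,U]$.*

*Proof.* Put $a=\alpha-1\ge0$ and

$$\sigma(u)=\int_u^U(z-a)_+\,dz,\qquad X(u)=h(u)+\frac{\sigma(u)}{1+u},\qquad N(U)=\max\Big\{\frac{5U}6,\ \max_{0\le u\le U}X(u)\Big\}.$$

(a) Let the last pulse of the intermediate down run start from the state $(r,s,1+u)$. By (4),

$$x'=\gamma d-u\le h(u)+\frac{\gamma s}{1+u}.$$

If it is the only pulse of that run, then $u=U$ and $s=0$. Otherwise the preceding pulse started at a level $1+y$ with $y\le U$, and $\gamma s\le\int_u^y(z-a)_+dz$. In both cases $u\ge0$ implies $x'\le X(u)$.

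Let $u=-\xi<0$. The condition of Case 2 gives $\xi<s$. Hence $y>0$ and $\gamma s\le y^2/2$. The preceding pulse is shorter than $1$, so $\gamma>y+\xi$ and $\xi<s<y/2$. Thus

$$(1-\xi)(x'-y)\le\gamma s-y+\xi(1+y-\gamma-\xi)\le\frac{y^2}2-y+\xi(1-2\xi)\le-\frac y6 .$$

The last step uses $\xi(1-2\xi)\le y/2$ for $y\le1/2$, and $\xi(1-2\xi)\le1/8$ for $1/2\le y\le3/2$. So $x'\le5U/6$.

(b) Here $c:=N(U)=\max X\ge U$. Suppose that $c>\max_{[0,U]}h$. Then $\sigma\not\equiv0$, so $U>a$. The maximum of $X$ is not at $u=U$, where $X=h$. It is not at $u=0$ either, since $X(0)\le U^2/2<U$.

Consequently the $C^1$ function

$$(1+u)(X(u)-c)=u(\gamma-1-u)+\sigma(u)-c(1+u)$$

vanishes together with its derivative at some $u\in(0,U)$. With $b=(u-a)_+$, these two equations and (7) give

$$U\le c=\gamma-1-2u-b\le2+a-2u-b,\qquad c=u(u+b)+\sigma(u).$$

If $u\ge a$, then $U+3u\le2+2a$. Hence $u+b=2u-a<1$ and $\sigma(u)=(U-u)\big(\frac{U+u}2-a\big)<U-u$.

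If $u<a$, then $b=0$ and $2u\le2+a-U<2$. Also $\sigma(u)=(U-a)^2/2<U-u$.

In both cases $c<u+(U-u)=U$, a contradiction. ∎

### D. Sufficiency of condition (5)

Suppose that all pulses are eventually down pulses. The levels then decrease and stay positive, so they converge. Hence $d\to0$ and $s\to0$, and (4) gives $w\to1$.

Suppose that all pulses are eventually up pulses. The levels are then non-decreasing. They cannot tend to infinity, since (3) would give $p\to0$, contradicting $(1-r)w_+\le1$. So they converge, $p\to0$, and (3) gives $w\to1$.

Otherwise there are infinitely many complete up runs, with undershoots $x_m$ and overshoots $U_m$. By Lemmas 2 and 3, $\bar x=\limsup x_m$ is finite. Take a subsequence along which $x_{m+1}\to\bar x$ and $U_m\to U$. The same lemmas give

$$U\le\bar x\le N(U).$$

Suppose that $\bar x>0$. Then $U>0$, and Lemma 3(b) gives $\bar x\le h(u)$ for some $u\in(0,U]$. For $v=1+u$ the runs of the subsequence satisfy $\liminf(1-x_m)\ge g(v)$ and $\lim(1+U_m)\ge v$. This contradicts Lemma 1.

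Thus $x_m\to0$, and $U_m\to0$ by Lemma 2. The levels are monotone within each run, so they tend to $1$. Theorem 1 is proved. ∎

## V. Local stability and pull-in time

### A. Stability of the locked state

**Theorem 2.** *Let $\alpha\ge1$. The locked state is locally exponentially stable if and only if $\gamma<3+\alpha$ and $\gamma\ne2+\alpha$. It is unstable for $\gamma>3+\alpha$.*

*Proof.* We use piecewise linearization, as in [6]. Take the coordinates $q=(\ell,u)=(r-s,\,w-1)$ and put $e=\ell-u$. Since $\alpha\ge1$, a down pulse leaves $s'=O(|q|^2)$. So (3)–(4) take the form $q'=L(q)+O(|q|^2)$, where

$$L(\ell,u)=\begin{cases}(p,\ u+\gamma p),\quad p=e/(1+\alpha), & e\ge0,\\ (0,\ u-\gamma d),\quad d=-e, & e<0.\end{cases}$$

The map $L$ is Lipschitz and positively homogeneous. By rescaling, exponential stability of the locked state implies that all orbits of $L$ tend to zero. Conversely, suppose that they do. By compactness of the unit circle, $L$ then halves the norm of every vector within a bounded number of steps. The quadratic remainder does not destroy this contraction near $q=0$, so the locked state is exponentially stable.

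An orbit of $L$ that ends in down pulses has $u'=(1-\gamma)u>0$, so it tends to zero. In an orbit that ends in up pulses, $u$ is non-decreasing and $(1+\alpha)p_{k+1}=p_k-u_k\ge0$. So $p_k$ is bounded, and $u_k\le p_k$ converges. Hence $p_k\to0$ and $u_k\to0$.

Any other orbit visits points $(0,-x)$ with $x>0$ infinitely often. By homogeneity, successive values $x,x'$ have a constant ratio $\mu=x'/x$. A down pulse from a state with $\ell\ge0$ has $u\ge d$. So the last pulse of a down run gives

$$x'\le(\gamma-1)d, \tag{11}$$

and necessarily $\gamma>1$.

Put $\eta=\gamma-2-\alpha$. The up run from $(0,-x)$ has $p_0=0$ and $p_1=x/(1+\alpha)$, and after its $k$th pulse

$$e_k=-\eta p_k-p_{k-1}. \tag{12}$$

If the run has $n$ pulses, the first down pulse has width $d_1=p_{n-1}+\eta p_n$ and leaves $u=p_n-(\gamma-1)d_1$. If this $u$ is positive, exactly one more down pulse follows, of width $u$.

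**Case $\eta<0$.** Since $-\eta<1+\alpha$, (12) gives $p_{k+1}\le p_k$ for $k\ge1$. So each of the down pulses has width at most $p_1$. By (11), $\mu\le(\gamma-1)/(1+\alpha)<1$.

**Case $\eta\ge0$.** The up pulse $p_1$ is followed by a pulse of width $d_1=\eta p_1$, which is a zero pulse if $\eta=0$. Hence

$$\mu=\begin{cases}1-\eta\,\dfrac{(\gamma-1)^2-1}{1+\alpha}, & (\gamma-1)\eta<1,\\[8pt] \dfrac{(\gamma-1)\eta-1}{1+\alpha}, & (\gamma-1)\eta\ge1 .\end{cases}$$

Thus $\mu<1$ for $0<\eta<1$, $\mu=1$ for $\eta\in\{0,1\}$, and $\mu>1$ for $\eta>1$. This proves the first statement.

Let $\eta>1$, and take a state $(\ell,-x)$ with $x>0$ and $|\ell|/x$ both small. Two steps of the nonlinear model lead to $(\ell',-x')$ with $\ell'=O(x^2)$ and $x'\ge\frac{1+\mu}2x$. This repeats until the trajectory leaves a fixed neighborhood of the locked state. ∎

### B. Pull-in time

For a suitable capacitor the reset turns geometric convergence into quadratic convergence.

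**Corollary.** *Let $\gamma=1$ and $1<\alpha<3$. Every trajectory either reaches the locked state in finitely many steps or eventually satisfies $r=s=0$, $u>0$, and $u'=u^2/(1+u)$. Hence accuracy $\varepsilon$ is reached within $\log_2\ln(1/\varepsilon)+O(1)$ steps, with a constant that depends on the trajectory.*

*Proof.* The trajectory converges by Theorem 1. So eventually $w<\alpha$ and $s=0$. After that, a down pulse leads to $(0,0,w')$ with $w'\ge w-1+1/w>1$. All later pulses are then down pulses, and (4) gives the stated recursion.

It remains to exclude an infinite up run that never reaches the locked state. A limit point of $q_k/|q_k|$ would generate a non-zero orbit of $L$ with up pulses only. By (12), its widths would be a non-zero, non-negative solution of $(1+\alpha)(p_{k+1}-p_k)+p_{k-1}=0$. For $\alpha<3$ the characteristic roots are not real, so there is no such solution. ∎

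## VI. Hidden chaotic attractor

An attractor is *hidden* if its basin avoids a neighborhood of every equilibrium [7]. We use the following result of Lasota, Li, and Yorke [8], [9]. Suppose that a map $F$ of a compact interval into itself has two $C^2$ branches and $\inf|F'|>1$. Then it has exactly one absolutely continuous invariant probability measure. This measure is ergodic. Its support is a finite union of intervals and is the limit set of Lebesgue almost every orbit.

**Theorem 3.** *There is a non-empty open set of parameters, with $(\alpha,\gamma)=(108/7,\,128/7)$ on its boundary, for which the locked state is exponentially stable and the following holds for some compact interval $J$.*

1. *Two steps of the model send $(0,0,w)$, $w\in J$, to $(0,0,F(w))$, where $F(J)\subset\operatorname{int}J$.*
2. *All states close enough to this segment land on it after two steps.*
3. *The map $F$ has two smooth branches, and $|F'|>1.05$ on both.*

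*Consequently the model has a hidden chaotic attractor. Its return map $F$ has an ergodic absolutely continuous invariant measure with Lyapunov exponent at least $\ln1.05$.*

*Proof.* The construction is a border collision with a skew tent normal form, in the sense of [10]. From $(0,0,w)$ with $w$ near $0$, an up pulse of width $p=(W-w)/\gamma$ leads to the level

$$W(w)=\sqrt{(w+\alpha)^2+2\gamma(1-w_+)}-\alpha .$$

At $(\alpha,\gamma,w)=(108/7,128/7,0)$ we have $W=8/7$ and $p=1/16$. Thus $(1-p)W>1$ and $W<\alpha$. For all nearby parameters and states, the next pulse is therefore a down pulse with a complete reset. By (4),

$$F(w)=2W-w-\gamma+\frac\gamma W .$$

At the indicated parameters $F(0)=0$ and $2-\gamma/W^2=-12$. The one-sided derivatives of $W$ are $W'(0-)=27/29$ and $W'(0+)=-5/29$. Hence

$$F'(0-)=-\frac{353}{29},\qquad F'(0+)=\frac{31}{29},\qquad \frac{\partial F(0)}{\partial\gamma}=-\frac{21}{29}-\frac18\ne0 .$$

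So the nearby parameters with $\varepsilon:=-F(0)>0$ form a non-empty open set. As the parameters tend to $(108/7,128/7)$ within this set,

$$\frac{F(\varepsilon t)}\varepsilon\to-1+\max\Big\{\frac{31}{29}\,t,\ -\frac{353}{29}\,t\Big\}$$

uniformly for bounded $t$. The limit map sends $[-1.1,\,13]$ onto $[-1,\,374/29]$, which lies in the interior of that interval.

Thus, for parameters close enough, $J=[-1.1\varepsilon,\,13\varepsilon]$ has properties 1 and 3. Property 2 follows from continuity and the reset. Finally, $\gamma-\alpha$ is close to $20/7\in(2,3)$. By Theorem 2 the only equilibrium is exponentially stable, so the attractor is hidden. ∎

## VII. Comparison with the classical limits

Let $\omega_n=\sqrt{K_{\rm vco}I_p/C}$ be the natural frequency and $\zeta=\omega_nRC/2$ the damping. Then $\gamma=(\omega_nT_{\rm ref})^2$ and $\alpha=2\zeta\omega_nT_{\rm ref}$. Solving (5) for $T_{\rm ref}$ gives the following form of Theorem 1.

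*A loop with $\omega_nT_{\rm ref}\ge1/(2\zeta)$ locks from every initial state if and only if*

$$\begin{cases}\omega_nT_{\rm ref}\le\zeta+\sqrt{\zeta^2+2}, & \text{when }\zeta\le\frac12,\\[2pt] \omega_nT_{\rm ref}<\frac43(1+\zeta), & \text{when }\frac12<\zeta\le\frac78,\\[2pt] \omega_nT_{\rm ref}<3\sqrt{\zeta^2+\frac12}-\zeta, & \text{when }\zeta>\frac78 .\end{cases} \tag{13}$$

This range is non-empty for $\zeta\ge1/(2\sqrt3)$. The ratio of its upper end to the overload limit grows as $4\zeta^2$.

The table compares four limits on $\omega_nT_{\rm ref}$. The overload limit and the linear limit bound the allowed area of [2], [5]. The last column is the threshold $\gamma=3+\alpha$ of Theorem 2.

| $\zeta$ | Overload limit $1/(2\zeta)$ | Linear limit $2(\sqrt{1+\zeta^2}-\zeta)$ | Global limit (13) | Local limit $\zeta+\sqrt{\zeta^2+3}$ |
|---|---|---|---|---|
| $1/2$ | 1.000 | 1.236 | 2.000 | 2.303 |
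| $1/\sqrt2$ | 0.707 | 1.035 | 2.276 | 2.578 |
| $1$ | 0.500 | 0.828 | 2.674 | 3.000 |
| $2$ | 0.250 | 0.472 | 4.364 | 4.646 |

For $\zeta>1/2$ the boundary (13) lies in the region $\gamma<2+\alpha$. Global stability is then lost while the locked state is still exponentially stable.

**Example.** At $\zeta=7/8$ the boundary point is $\alpha=35/8$, $\gamma=25/4$. The cycle that appears there is

$$(0,0,\tfrac54)\to(0,0,0)\to(\tfrac15,0,\tfrac54)\to(0,0,\tfrac54).$$

Its non-zero pulses last one fifth of the reference period, so an analysis near lock cannot detect it.

## Conclusion

For the ideal second-order CP-PLL at and above the overload limit, the regions of global stability and local exponential stability have been found in closed form. One family of period-3 cycles determines the whole boundary of global stability. The phase reset caused by overload gives doubly exponential locking for some parameters and a hidden chaotic attractor for others. The proofs use the fact that the VCO stops completely, so they do not cover an oscillator with a positive minimum frequency.
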